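# What a Distribution over Optima Is Worth: Rényi-Entropy Regret Laws for Federated Bayesian Optimization with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In GUIDE-FBO (Wei, Li and Wang, 2026), agents exchange distributions over optimum locations and use them to inflate posterior uncertainty. Its regret theorem shows that this does little harm. We determine how much such a distribution can help. Objectives lie in a Matérn-$\nu$ RKHS ball on $[0,1]^d$, noise is Gaussian, and tasks are drawn independently from the worst distribution whose maximizer has a prescribed law $q$. Let $\rho$ be the density of the absolutely continuous part of $q$. For every fixed $q$, as $T\to\infty$, the leading terms of the optimal cumulative and simple regrets are

$$T^{\alpha}\int\rho^{\alpha}\quad\text{and}\quad T^{\alpha-1}\Big(\int\rho^{\eta}\Big)^{1/\eta},\qquad \alpha=\frac{\nu+d}{2\nu+d},\quad \eta=\frac{2\nu+d}{3\nu+d},$$

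up to constants independent of $q$. The lower bounds allow unlimited communication. The upper bounds need only a histogram of the optima of a growing number of solved tasks. In contrast, when its confidence intervals remain valid at half width, GUIDE-UCB has worst-case cumulative regret $\Omega(T^\alpha)$ for every $q$, even with perfect guidance. For $q$ with a density, a fixed guidance field cannot avoid this bound at any strength.

## 1 Introduction

Federated Bayesian optimization lets agents with related black-box objectives cooperate while keeping their observations local (Dai et al., 2020). When the objectives differ, one agent's function values may say little about another's. The locations of their optima may still be informative.

GUIDE-FBO (Wei et al., 2026) builds on this idea. Agents exchange distributions over optimum locations. Each agent keeps its posterior mean and enlarges its posterior standard deviation where the received distributions have mass. The authors prove that bounded guidance preserves the regret bound of GP-UCB, and they give a one-step condition for selecting a suboptimal point. Neither result shows a reduction in regret. This leaves a basic question: *by how much can a distribution over optimum locations reduce regret, and does uncertainty inflation deliver that reduction?*

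We answer it for Matérn RKHS objectives with Gaussian noise. We fix the law $q$ of the optimum and let everything else about the task distribution be worst case. Our contributions are as follows.

- For every fixed $q$, we determine the leading term of the optimal cumulative regret and of the optimal simple regret, up to constants independent of $q$. They are governed by Rényi entropies of two different orders. A few bits from each of a growing number of solved tasks suffice to attain them.
- At every finite horizon, we determine the optimal cumulative regret within a factor $O(\log T)$ and an additive $O(\sqrt T)$. For regular laws of dimension $d'>0$ the bounds match, and $d'$ replaces $d$ in the exponent.
- Under a half-width confidence condition, we show that UCB with mean-preserving inflation misses these gains in cumulative regret. This holds for arbitrary bounded guidance. It also holds for fixed guidance fields of any strength, unless the optimum lies in one of $O(\log^2T)$ small cubes.

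## 2 Related Work and Problem Setup

### 2.1 Related Work

We group earlier results by what the learner knows about the optimum.

The first group assumes no such knowledge. Scarlett et al. (2017) prove the Matérn lower bounds $\Omega(T^\alpha)$ and $\Omega(T^{\alpha-1})$ by hiding one bump. Ma and Scarlett (2026) match the cumulative bound for $\nu<2$, and within $\sqrt{\log T}$ otherwise. These are the rates for uniform $q$. Liu et al. (2021) run local polynomial bandits under a UCB master, an architecture that we borrow. Wang and Zhang (2026) prove a lower bound for unguided GP-UCB under a confidence condition with slack. Our Theorem 3 adapts their variance and determinant arguments to spatial scalings of arbitrary size.

The second group uses a belief about the optimum in Bayesian optimization. Like GUIDE-FBO, πBO (Hvarfner et al., 2022) comes with a guarantee that the unguided rate is preserved. Hennig et al. (2026) relate the informativeness of a prior to the budget of best-arm identification.

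The third group concerns finitely many arms. Regret has been bounded above through the Shannon or Tsallis entropy of the optimal arm (Russo and Van Roy, 2016; Bubeck and Sellke, 2020; Khodak et al., 2023). It has been bounded below under a Shannon entropy constraint (Shufaro et al., 2024). The closest work is Lattimore (2015), which characterizes the achievable vectors of worst-case regrets against each arm. We take two ideas from it: penalizing the indices of unfavored arms, and hiding alternatives at arm-dependent gaps. Here the gaps must also fit in one RKHS ball, and the maximizer must have exactly the law $q$.

Power integrals of a density also govern optimal quantization, through Zador's theorem (Graf and Luschgy, 2000), and guessing (Arikan, 1996). We know of no earlier matching regret bounds for a prescribed optimum law in noisy kernel bandits.

### 2.2 Federated Optimization with a Prescribed Optimum Law

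Let $\mathcal X=[0,1]^d$, with distances in the supremum norm. Let $k$ be a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. Let $\mathcal F$ be the ball of radius $B$ in its reproducing kernel Hilbert space (RKHS) $\mathcal H$. An agent makes $T$ queries $x_t$, observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise, and recommends a point $\hat x$. Its cumulative and simple regrets are

$$R_T(f)=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad s_T(f)=\mathbb E\big[\max f-f(\hat x)\big].$$

For a probability measure $q$ on $\mathcal X$, let $\mathcal P(q)$ be the set of laws $\Pi$ of pairs $(f,x^*)$ such that $f\in\mathcal F$, $x^*$ maximizes $f$, and $x^*\sim q$. The agents' tasks are independent draws from $\Pi$. Define

$$V_T^{\rm cum}(q)=\sup_{\Pi\in\mathcal P(q)}\ \inf_{\rm policy}\mathbb E_\Pi R_T(f),\qquad V_T^{\rm sim}(q)=\sup_{\Pi\in\mathcal P(q)}\ \inf_{\rm policy}\mathbb E_\Pi s_T(f).$$

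The policy may be randomized and may know $\Pi$. It can therefore simulate the server and all other agents. Hence lower bounds on these values apply to every federated protocol, for any number of agents and any amount of communication. Our upper bounds use policies that know only $q$, or samples from it.

Write $\mathcal D_j$ for the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. A cube $Q$ has side $h_Q$, volume $|Q|$ and *accuracy* $\epsilon_Q=h_Q^\nu$. The exponents defined in the abstract satisfy $1/\eta=2-\alpha$. Unless stated otherwise, positive constants $c,C$ depend only on $k,d,B$ and may change between lines, and $\asymp$ means equality up to such constants.

## 3 Methodology

The policies behind our upper bounds have three stages. The server estimates the optimum law, the agent converts the estimate into a grid, and an index rule selects among the grid's cubes.

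### 3.1 Optimum Distribution Estimation

Suppose that $m$ peers have solved their tasks. Put $J=\lfloor\log_2\log\min(m,T)\rfloor$. Each peer uploads the $Jd$ bits that identify the cube of $\mathcal D_J$ containing its optimum. The server forms the histogram density $\hat q_J$ and returns $\hat u=\hat q_J+1/J$.

### 3.2 Spatial Allocation of Accuracy

Let $w\ge2^{J(2\nu+d)}$ be constant on each $R\in\mathcal D_J$. The grid $\mathcal G(w)$ cuts each $R$ into dyadic cubes whose side $h$ satisfies $1\le wh^{2\nu+d}<2^{2\nu+d}$. On each $Q\in\mathcal G(w)$,

$$\epsilon_Q\asymp w^{\alpha-1},\qquad \epsilon_Q^{-1}\asymp w^\alpha|Q|,\qquad \epsilon_Q^{-2}\asymp w|Q|.\tag{1}$$

Thus $w$ is a number of evaluations per unit volume, and $\epsilon_Q$ is the accuracy that it buys. For cumulative regret we take $w=T\hat u$. For simple regret we take the flatter allocation $w=\frac T2\hat u^\eta/\int\hat u^\eta$. Both grids are defined once $m$ and $T$ are large.

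### 3.3 Mean-Penalized Decision Making

Each cube $Q$ runs its own elimination routine, which aims at accuracy $\epsilon_Q$. After $n$ queries with average observation $\bar y_Q(n)$, the cube has index

$$\mathrm{Ind}_Q(n)=\bar y_Q(n)+\frac{C_0+1}{n\epsilon_Q}-\epsilon_Q,\qquad \mathrm{Ind}_Q(0)=\infty.\tag{2}$$

In each round, a cube of largest index makes its next query. The last term lowers the estimated mean most where the optimum is least likely, which a mean-preserving rule cannot do. Appendix A gives the routine and the constant $C_0$.

## 4 Theoretical Analysis

We first determine the value of an optimum law and then compare it with what uncertainty inflation achieves. All proofs are in Appendix B.

**Proposition 1 (Location-dependent regret).** *Run rule (2) on any finite family $\mathcal G$ of dyadic cubes, which may overlap. For every $f\in\mathcal F$, $Q_0\in\mathcal G$ and $x\in Q_0$,*

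$$\mathbb E\sum_{t=1}^T\big(f(x)-f(x_t)\big)\le C\Big(T\epsilon_{Q_0}+\sum_{Q\in\mathcal G}\epsilon_Q^{-1}\Big).$$

Let $\rho$ be the density of the absolutely continuous part of $q$, and put $I_\gamma=\int_{\mathcal X}\rho^\gamma$.

**Theorem 1 (Rényi laws).** *For every fixed probability measure $q$ on $\mathcal X$,*

$$cI_\alpha\le\liminf_{T\to\infty}\frac{V_T^{\rm cum}(q)}{T^\alpha}\le\limsup_{T\to\infty}\frac{V_T^{\rm cum}(q)}{T^\alpha}\le CI_\alpha,$$

$$cI_\eta^{1/\eta}\le\liminf_{T\to\infty}\frac{V_T^{\rm sim}(q)}{T^{\alpha-1}}\le\limsup_{T\to\infty}\frac{V_T^{\rm sim}(q)}{T^{\alpha-1}}\le CI_\eta^{1/\eta}.$$

*The constants do not depend on $q$. If $m\to\infty$ with $T$, at any speed, the two policies of Section 3 attain the respective upper bounds uniformly over $\Pi\in\mathcal P(q)$.*

Write $H_\gamma=(1-\gamma)^{-1}\log I_\gamma$ for the Rényi entropy. When $\rho\ne0$, the regret per round has order $(e^{H_\alpha}/T)^{\nu/(2\nu+d)}$, and the simple regret has order $(e^{H_\eta}/T)^{\nu/(2\nu+d)}$. The theorem supports GUIDE-FBO's choice of message: in the worst case, a histogram of optima is as useful, to leading order and up to constants, as the entire task distribution.

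For finite horizons and singular laws, define

$$\psi(Q)=\min\{Tq(Q)\epsilon_Q,\ \epsilon_Q^{-1}\},\qquad \Psi_{T,j}=\sum_{Q\in\mathcal D_j}\psi(Q),\qquad \Psi_T=\sum_{j\ge0}\Psi_{T,j}.$$

The two entries of $\psi(Q)$ are the cost of ignoring $Q$ and the cost of exploring it.

**Theorem 2 (Finite horizons).** *For every $q$ and every $T\ge2$,*

$$c\max_j\Psi_{T,j}-C\sqrt T\ \le\ V_T^{\rm cum}(q)\ \le\ C\Psi_T,\qquad \Psi_T\le C\log T\,\max_j\Psi_{T,j}.$$

GUIDE-FBO also seeks protection against wrong guidance. The two regret criteria differ here as well. Part (a) below is a continuum form of the trade-off of Lattimore (2015).

**Proposition 2 (Protection against a wrong law).**

*(a) Let $T^\alpha\le W\le cT$. If a policy has $R_T\le W$ on all of $\mathcal F$, then for every $y\in\mathcal X$ it has regret at least $c(T/W)^{1+d/\nu}$ on some $f\in\mathcal F$ maximized only at $y$. Conversely, for every $q$ there is a policy with $R_T\le CW$ on $\mathcal F$ and expected regret at most $C(\Psi_T+(T/W)^{1+d/\nu})$ on $\mathcal P(q)$.*

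*(b) The simple-regret upper bound of Theorem 1 can be attained together with $s_T\le CT^{\alpha-1}$ on all of $\mathcal F$.*

We now turn to the mechanism of GUIDE-FBO. Let $\mu_t,\sigma_t$ be the GP posterior mean and standard deviation for the kernel $k$ and a fixed regularizer $\sigma_{\rm gp}^2>0$. Consider the rule

$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,S_t(x)\,\sigma_{t-1}(x),\qquad\beta_t\ge1,\tag{3}$$

and the half-width confidence condition

$$|f(x)-\mu_{t-1}(x)|\le\tfrac12\sqrt{\beta_t}\,\sigma_{t-1}(x)\quad\text{for all }x\in\mathcal X.\tag{4}$$

Wei et al. assume (4) without the factor $\frac12$. Standard confidence bounds hold for every adaptive sampling rule (Chowdhury and Gopalan, 2017). So (4) holds with high probability once the standard $\beta_t$ is multiplied by four.

**Theorem 3 (Lower bound for uncertainty intervention).** *Fix $\Lambda\ge1$, and let constants depend also on $\Lambda$ and $\sigma_{\rm gp}$. For every $T\ge C$ there are functions $f_y\in\mathcal F$, $y\in\mathcal X$, with $f_y$ maximized only at $y$, such that the following holds.*

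*For every bounded $S:\mathcal X\to[1,\infty)$ there is a set $E_T$, covered by $C\log^2T$ cubes of side $CT^{-1/(2\nu+d)}$ and empty if $S\equiv1$. If $y\notin E_T$, every run on $f_y$ that satisfies (3), (4) and $S\le S_t\le\Lambda S$ for $T/2<t\le T$ has*

$$\sum_{t=1}^T\big(f_y(y)-f_y(x_t)\big)\ge cT^\alpha .$$

*No constant depends on $S$.*

The statement is deterministic, and the first $T/2$ queries, including any initial design, are arbitrary. Suppose that, for each $f\in\mathcal F$, (4) holds in all these rounds with probability at least $1/2$. GUIDE-UCB uses $S_t=1+\lambda_{\max}G_t/\sqrt t$ with $0\le G_t\le1$. Drawing $y\sim q$ gives two consequences.

- **Arbitrary bounded guidance.** Take $S\equiv1$ and $\Lambda=1+\lambda_{\max}$. For every $q$, the expected regret is at least $cT^\alpha$ on a member of $\mathcal P(q)$, even if the server knows $f$.
- **A fixed field of any strength.** If $G_t=G$, take $S=1+\lambda_{\max}G/\sqrt T$ and $\Lambda=\sqrt2$. The same bound holds whenever $q(E_T)\le1/2$, however $G$ and $\lambda_{\max}$ depend on $q$ and $T$. For large $T$ this includes every fixed $q$ with a density.

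## 5 Examples

**Separated components.** Let $q$ mix uniform laws on disjoint boxes with weights $\pi_i$ and volumes $v_i$. Then $I_\alpha=\sum_i\pi_i^\alpha v_i^{1-\alpha}$. A light, diffuse component can therefore dominate the regret.

**A reliable guess.** Let $q$ put mass $1-\tau$ on one point and spread mass $\tau$ uniformly. Then $I_\alpha=\tau^\alpha$ and $I_\eta^{1/\eta}=\tau$. The optimal regret per round exceeds the optimal simple regret by a factor of order $\tau^{\alpha-1}$, which is unbounded as $\tau\to0$.

**Optima on a lower-dimensional set.** Let $0<d'\le d$. Suppose that at each side $h$, only $O(h^{-d'})$ dyadic cubes have positive mass, and each has mass $O(h^{d'})$. Then $\Psi_{T,j}=O(\min\{Th^\nu,h^{-\nu-d'}\})$ for $h=2^{-j}$. When $h^{2\nu+d'}\asymp1/T$, also $\Psi_{T,j}=\Omega(Th^\nu)$. Theorem 2 gives

$$V_T^{\rm cum}(q)=\Theta\big(T^{(\nu+d')/(2\nu+d')}\big).$$

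Moreover $q(E_T)\to0$, so both consequences of Theorem 3 apply. The resulting gap is polynomial whenever $d'<d$.

The table uses $\nu=5/2$ and $d=10$, the values in the synthetic experiments of Wei et al. Entries are asymptotic worst-case orders over $\mathcal P(q)$.

| Optimum law | Optimal cumulative regret | GUIDE-UCB under (4) |
|---|---|---|
| Uniform on volume $v$ | $v^{1/6}T^{5/6}$ | $\Omega(T^{5/6})$ |
| One point plus uniform mass $\tau$ | $\tau^{5/6}T^{5/6}$ | $\Omega(T^{5/6})$ |
| Uniform on a line segment | $T^{7/12}$ | $\Omega(T^{5/6})$ |

## 6 Conclusion

For Matérn objectives, the worst-case value of an optimum law is a Rényi entropy whose order depends on the regret criterion. Penalizing the mean attains the cumulative value. Under condition (4), bounded inflation does not, and neither does a fixed field when $q$ has a density.

The results have limits. The hard task distributions depend on $T$, and particular families, such as shifts of one base function, may allow larger gains. The histogram protocol assumes that peers have located their optima. Theorem 2 leaves a logarithmic gap for general $q$. Theorem 3 does not cover simple regret or guidance that is both adaptive and unbounded, so it does not conflict with the short-horizon gains reported for GUIDE-FBO.

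## Appendix Contents

A. Complete Pseudocode

B. Auxiliary Lemmas and Proofs

## A Complete Pseudocode

Let $\varphi(x)\in\mathbb R^D$ list the monomials of degree at most $\lfloor\nu\rfloor$. Every nonempty finite set $\mathcal A$ contains a *barycentric spanner*. This is a set of at most $D$ points $b_i$ such that each $x\in\mathcal A$ has $\varphi(x)=\sum_ic_i(x)\varphi(b_i)$ with $|c_i(x)|\le1$ (Awerbuch and Kleinberg, 2008).

With $C_P$ from Lemma B.1, put $\kappa=B+D+(D+1)C_PB$ and $C_0=128\kappa D$. The local routine is a form of phased elimination for misspecified linear bandits (Lattimore et al., 2020).

**Local routine for a cube $Q$.**

1. Choose a finite $\mathcal A_1\subset Q$ with $\max_{\mathcal A_1}f\ge\sup_Qf-\epsilon_Q$ for all $f\in\mathcal F$. It exists because $\mathcal F$ is equicontinuous. Put $L=\lfloor\log_2(1/\epsilon_Q)\rfloor$.
2. For $\ell=1,\dots,L$, query each point $b_i$ of a spanner of $\mathcal A_\ell$ exactly $n_\ell=4^{\ell+1}(L-\ell+1)$ times. With sample means $\bar y_i$, set $\hat f(x)=\sum_ic_i(x)\bar y_i$ and
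$$\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\hat f(x)\ge\max\nolimits_{\mathcal A_\ell}\hat f-2\kappa2^{-\ell}\}.$$
3. Query one point of $\mathcal A_{L+1}$ from then on.

**Policy for cumulative regret.** Run rule (2) on $\mathcal G(T\hat u)$. A selected cube advances its routine by one query.

**Policy for simple regret.** Let $w=\frac T2\hat u^\eta/\int\hat u^\eta$ and $K=2^{Jd}$.

1. For each $R\in\mathcal D_J$, run rule (2) for $\lfloor\int_Rw\rfloor$ rounds on the cubes of $\mathcal G(w)$ inside $R$. Keep a uniformly random one of these queries as the candidate of $R$.
2. Query each candidate $\lfloor T/(2K)\rfloor$ more times. Recommend the one with the largest new sample mean.

## B Auxiliary Lemmas and Proofs

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that vanishes outside $(-1,1)^d$ and equals $1$ exactly at the origin. Put $\phi_{z,h}(x)=\phi((x-z)/h)$. Let $Q^+$ be the set of points of $\mathcal X$ at distance less than $h_Q$ from $Q$. At each dyadic level, a point lies in at most $3^d$ sets $Q^+$. Every $f\in\mathcal F$ satisfies $|f|\le B$.

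### B.1 Approximation Lemmas

**Lemma B.1 (Bumps and local polynomials).** *There are constants $C_\phi,C_P$ with the following properties.*

*(a) $\|1\|_{\mathcal H}\le C_\phi$, and $\|h^\nu\phi_{z,h}\|_{\mathcal H}\le C_\phi$ for all $z$ and $0<h\le1$.*

*(b) For each cube $Q\subset\mathcal X$ there is a linear map $P_Q$ from $\mathcal H$ to the polynomials of degree at most $\lfloor\nu\rfloor$ with $\sup_Q|f-P_Qf|\le C_P\|f\|_{\mathcal H}\,\epsilon_Q$.*

*Proof.* The squared norm $\|f\|_{\mathcal H}^2$ is equivalent to the minimum of $\int|\hat F(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega$ over extensions $F$ of $f$ to $\mathbb R^d$ (Wendland, 2005, Chapter 10). Part (a) follows by extending $1$ smoothly and by the change of variables $\omega\mapsto h\omega$.

For (b), take the minimizing extension, which is linear in $f$. Discard the frequencies $|\omega|>1/h_Q$, and replace the rest by its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the center of $Q$. By Cauchy–Schwarz, the squared error on $Q$ is at most

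$$C\|f\|_{\mathcal H}^2\int\min(1,h_Q|\omega|)^{2\lfloor\nu\rfloor+2}\,|\omega|^{-2\nu-d}\,d\omega=C'\|f\|_{\mathcal H}^2h_Q^{2\nu}.$$

The integral converges because $\lfloor\nu\rfloor+1>\nu>0$. ∎

Fix $a=\min\{1,B/(4C_\phi)\}$. Let $q_J$ equal $q(R)/|R|$ on each $R\in\mathcal D_J$, and put $u_J=q_J+1/J$.

**Lemma B.2 (Histograms).** *For $0<\gamma<1$, as $J\to\infty$,*

$$\int u_J^\gamma\to I_\gamma,\qquad\liminf\int u_J^{\gamma-1}\min(\rho,u_J)\ge I_\gamma.$$

*Proof.* Lebesgue's differentiation theorem for measures gives $u_J\to\rho$ almost everywhere. Since $\int u_J\le2$, the functions $u_J^\gamma$ are bounded in $L^{1/\gamma}$ and hence uniformly integrable. This proves the first claim. The second is Fatou's lemma. ∎

### B.2 Proof of Proposition 1

Give each cube its own infinite sequence of noise variables. This does not change the law of the run. It makes the queries $z_1,z_2,\dots$ of each routine well defined however often the cube is selected.

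**Lemma B.3 (Local regret).** *For each $f\in\mathcal F$ and cube $Q$ there is a random $Z_Q\ge0$ with $\mathbb EZ_Q\le C\epsilon_Q$ such that, for all $n$,*

$$\sum_{i\le n}\big(\sup\nolimits_Qf-f(z_i)\big)\le C_0/\epsilon_Q+nZ_Q.$$

*Proof.* Say that phase $\ell$ succeeds if each of its noise averages has absolute value at most $2^{-\ell}$. It fails with probability at most $2De^{-2(L-\ell+1)}$. The coefficients $c_i$ reproduce $P_Qf$ exactly, and $\epsilon_Q\le2^{-\ell}$. So a successful phase has

$$|\hat f-f|\le(D+1)C_PB\epsilon_Q+D2^{-\ell}\le\kappa2^{-\ell}\quad\text{on }\mathcal A_\ell.$$

Measure gaps from $\max_{\mathcal A_1}f$. By induction, if phases $1,\dots,\ell$ succeed, then $\mathcal A_{\ell+1}$ contains a best point of $\mathcal A_1$ and all its gaps are at most $4\kappa2^{-\ell}$. This also holds for $\ell=0$.

Let $\ell^*$ be the number of phases before the first failure, with $\ell^*=L$ if none fails. The active sets are nested. Hence a query in phase $\ell$ has gap at most $4\kappa(2^{1-\ell}+2^{-\ell^*})$, and a query after phase $L$ has gap at most $4\kappa2^{-\ell^*}$. Take $Z_Q=\epsilon_Q+4\kappa2^{-\ell^*}$. The lemma follows from

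$$\sum_{\ell=1}^LDn_\ell\,4\kappa2^{1-\ell}\le128\kappa D\,2^L\le\frac{C_0}{\epsilon_Q},\qquad \mathbb E2^{-\ell^*}\le2^{-L}\Big(1+2D\sum_{r\ge1}2^re^{-2r}\Big)\le C\epsilon_Q.\qquad∎$$

*Proof of Proposition 1.* Let $M_Q(n)$ be the sum of the first $n$ noise variables of $Q$. Ville's inequality for $\exp(\pm2bM_Q(n)-2b^2n)$ gives

$$\Pr(\exists n:\pm M_Q(n)\ge s+bn)\le e^{-2sb}\qquad(s,b>0).$$

Therefore the variables

$$Y=\sup_{n\ge1}\frac{(-M_{Q_0}(n)-1/\epsilon_{Q_0})_+}{n},\qquad Y_Q=\sup_{n\ge0}\big(M_Q(n)-n\epsilon_Q\big)$$

satisfy $\mathbb EY\le\epsilon_{Q_0}/2$ and $\mathbb EY_Q\le1/(2\epsilon_Q)$. By Lemma B.3, the index of $Q_0$ is always at least $f(x)-Z$, where $Z=Z_{Q_0}+\epsilon_{Q_0}+Y$.

Suppose that $Q$ is selected $n+1\ge2$ times. At its last selection, $\mathrm{Ind}_Q(n)\ge f(x)-Z$. Multiplying by $n$ and rearranging gives

$$\sum_{i\le n}\big(f(x)-f(z_i)\big)\le nZ+(C_0+1)/\epsilon_Q+Y_Q.$$

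The last query of each selected cube costs at most $2B\le2B/\epsilon_Q$. Sum over the cubes and take expectations. ∎

### B.3 Hard Task Distributions with a Prescribed Optimum Law

We use one change of measure. Suppose that $|g-f|\le2\epsilon_Q$ everywhere and $g=f$ outside $Q^+$. Let $n_Q$ be the expected number of queries in $Q^+$ under $f$. The chain rule bounds the Kullback–Leibler divergence between the two runs by $2\epsilon_Q^2n_Q$. By Pinsker's inequality,

$$n_Q\le\epsilon_Q^{-2}/16\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le1/4.\tag{5}$$

Let $\mathcal G$ be a finite family of disjoint dyadic cubes. Call $(f,\mathcal G)$ *admissible* if:

- $\|f\|_{\mathcal H}\le B/2$ and $\max f=0$;
- $f=-a\epsilon_Q$ on $Q^+$ for each $Q\in\mathcal G$;
- no point lies in more than $3^d$ of these sets $Q^+$.

For $x\in Q\in\mathcal G$, put $f^x=f+2a\epsilon_Q\phi_{x,h_Q}$. Then $f^x\in\mathcal F$. Its only maximizer is $x$, where it equals $a\epsilon_Q$.

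**Lemma B.4 (Exploring or missing a peak).** *Let $(f,\mathcal G)$ be admissible. For every policy:*

*(a) $R_T(f)\ge3^{-d}a\sum_{Q\in\mathcal G}\epsilon_Qn_Q$.*

*(b) If $Q\in\mathcal G$ and $n_Q\le\min(T,\epsilon_Q^{-2})/16$, then $R_T(f^x)\ge a\epsilon_QT/2$ for all $x\in Q$.*

*Proof.* Part (a) is immediate from admissibility. In (b), (5) shows that the expected number of queries in $Q^+$ under $f^x$ is at most $T/16+T/4<T/2$. Every other query costs at least $a\epsilon_Q$. ∎

**Lemma B.5 (Two draws from $q$).** *Suppose that $(f_y,\mathcal G_y)$ is admissible for each $y\in\mathcal X$, depends measurably on $y$, and that $f_y$ is maximized only at $y$. Then*

$$V_T^{\rm cum}(q)\ge c\inf_y\sum_{Q\in\mathcal G_y}\psi(Q).$$

*Proof.* Draw $x$ and $y$ independently from $q$, and toss a fair coin. On heads, use $f_y$. On tails, use $f_y^x$ if $x\in\bigcup\mathcal G_y$, and use $f_x$ otherwise. The maximizer is $y$ on heads and $x$ on tails, so its law is exactly $q$. Any policy has expected regret at least

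$$\frac12\int\Big[R_T(f_y)+\sum_{Q\in\mathcal G_y}\int_QR_T(f_y^x)\,q(dx)\Big]q(dy).$$

Fix $y$. A cube that meets the condition of Lemma B.4(b) contributes at least $aTq(Q)\epsilon_Q/2$ to the bracket. Any other cube contributes at least $c\min(T\epsilon_Q,\epsilon_Q^{-1})$ through Lemma B.4(a). Both amounts are at least $c\psi(Q)$. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** The agent's task is independent of $\hat u$. For $\gamma\in\{\alpha,\eta\}$, the bounds $\hat u\ge\hat q_J$ and $\hat u\ge1/J$ give

$$\int\hat u^{\gamma-1}dq=\int\hat u^{\gamma-1}q_J\le\int\hat u^\gamma+J\|\hat q_J-q_J\|_1.\tag{6}$$

The last term has expectation at most $J\sqrt{K/m}\to0$, where $K=2^{Jd}\le(\log\min(m,T))^d$. Also $\mathbb E\hat u=u_J$.

For the cumulative policy, Proposition 1 and (1) give, conditionally on $\hat u$,

$$R_T(f)\le CT^\alpha\Big(\hat u(x^*)^{\alpha-1}+\int\hat u^\alpha\Big).$$

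By (6), Jensen's inequality and Lemma B.2, its expectation is at most $CT^\alpha(I_\alpha+o(1))$.

For the simple-regret policy, let $R\in\mathcal D_J$ contain $x^*$. By Proposition 1 and (1), the candidate of $R$ has expected gap at most

$$Cw(x^*)^{\alpha-1}\le C'T^{\alpha-1}\Big(\int\hat u^\eta\Big)^{1-\alpha}\hat u(x^*)^{\eta-1}.$$

The final comparison loses at most twice the largest error of its $K$ sample means. In expectation this is $O(K/\sqrt T)=o(T^{\alpha-1})$, because $\alpha>1/2$.

Now apply (6), using $\int\hat u^\eta\le2$ and $2-\alpha=1/\eta$. The expected simple regret is at most $CT^{\alpha-1}\big(\mathbb E(\int\hat u^\eta)^{1/\eta}+o(1)\big)$. The map $u\mapsto(\int u^\eta)^{1/\eta}$ is concave on positive functions, so Jensen's inequality and Lemma B.2 give the bound.

**Lower bound for cumulative regret.** Fix $J\ge1$ and a small $r>0$, both independent of $T$. Let $e_R$ be the common accuracy of the cubes of $\mathcal G(Tu_J)$ inside $R\in\mathcal D_J$. Let $\chi_R$ be the convolution of $\mathbf 1_R$ with the probability density proportional to $\phi_{0,r}$. Define

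$$f_y=-a\,(1-\phi_{y,r})\sum_{R\in\mathcal D_J}e_R\chi_R .$$

The sum is positive on $\mathcal X$, so $f_y$ has maximum $0$, attained only at $y$. Since $J$ and $r$ are fixed, $f_y$ has bounded support, and its derivatives of each order are $O(\max_Re_R)$ uniformly in $y$. Hence $\sup_y\|f_y\|_{\mathcal H}\to0$ as $T\to\infty$.

Let $\mathcal G_y$ consist of the cubes of $\mathcal G(Tu_J)$ at distance at least $2r$ from $y$ and from the boundary of every $R$. For large $T$, all sides are at most $r$. For each $Q\in\mathcal G_y$ with $Q\subset R$, the set $Q^+$ then lies inside $R$, and $f_y=-ae_R$ on it. Thus $(f_y,\mathcal G_y)$ is admissible. The cubes left out have total volume at most $C_Jr$.

By (1) and $q(Q)\ge\int_Q\rho$,

$$\psi(Q)\ge cT^\alpha\int_Qu_J^{\alpha-1}\min(\rho,u_J).$$

The integrand is bounded by a constant depending on $J$. Lemma B.5 therefore gives

$$\liminf_{T\to\infty}T^{-\alpha}V_T^{\rm cum}(q)\ge c\int u_J^{\alpha-1}\min(\rho,u_J)-C_J'r.$$

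Let $r\to0$, then let $J\to\infty$ and apply Lemma B.2.

**Lower bound for simple regret.** We may assume $I_\eta>0$. By Lemma B.2, fix $J$ with $\int u_J^{\eta-1}\min(\rho,u_J)\ge2I_\eta/3$. For a large parameter $\Gamma$, use the grid $\mathcal G(\Gamma u_J^\eta)$ and put $\lambda=\Gamma^{\alpha-2}$. A point lies in at most $9^d$ of its sets $Q^+$: at most $3^d$ from each of at most $3^d$ cubes of $\mathcal D_J$.

Draw $x\sim q$ and use the objective $a\epsilon_Q\phi_{x,h_Q}$, where $Q$ is the grid cube containing $x$. This defines a member of $\mathcal P(q)$.

Run any policy on the zero function. Then $\sum_Qn_Q\le9^dT$. Call $Q$ *ordinary* if $\mathbb P_0(\hat x\in Q^+)\le1/4$. All but at most $4\cdot9^d$ cubes are ordinary.

Let $Q$ be ordinary. If $n_Q\le\epsilon_Q^{-2}/16$, then (5) shows that the simple regret is at least $a\epsilon_Q/2$ for every $x\in Q$. Otherwise $\lambda n_Q>\lambda\epsilon_Q^{-2}/16$. Using (1) and $\eta(\alpha-1)=\eta-1$,

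$$\mathbb Es_T+9^d\lambda T\ge c\sum_{Q\text{ ordinary}}\min\{q(Q)\epsilon_Q,\lambda\epsilon_Q^{-2}\}\ge c'\Gamma^{\alpha-1}\sum_{Q\text{ ordinary}}\int_Qu_J^{\eta-1}\min(\rho,u_J).$$

The total volume of the other cubes tends to zero as $\Gamma\to\infty$, uniformly over policies. So for large $\Gamma$,

$$\mathbb Es_T\ge\tfrac12c'\Gamma^{\alpha-1}I_\eta-9^d\Gamma^{\alpha-2}T.$$

Taking $\Gamma=4\cdot9^dT/(c'I_\eta)$ gives $\mathbb Es_T\ge cI_\eta^{2-\alpha}T^{\alpha-1}$ for large $T$. ∎

### B.5 Proof of Theorem 2

For the lower bound, fix $h=2^{-j}$. Take $f_y=ah^\nu(\phi_{y,h}-1)$, and let $\mathcal G_y$ consist of the cubes of $\mathcal D_j$ at distance at least $2h$ from $y$. This pair is admissible by Lemma B.1(a). At most $5^d$ cubes are omitted, and each has $\psi(Q)\le\sqrt T$. Lemma B.5 gives $V_T^{\rm cum}(q)\ge c(\Psi_{T,j}-5^d\sqrt T)$.

For the upper bound, call a dyadic cube *heavy* if $Tq(Q)\epsilon_Q^2\ge1$. There are finitely many heavy cubes, and $\mathcal X$ is one of them. Run rule (2) on all of them. A heavy cube has $\psi(Q)=\epsilon_Q^{-1}$, so the sum in Proposition 1 is at most $\Psi_T$.

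Let $Q(x)$ be the smallest heavy cube containing $x$. Its child containing $x$ is not heavy. Hence

$$\int T\epsilon_{Q(x)}\,q(dx)\le2^\nu\sum_{Q\text{ not heavy}}Tq(Q)\epsilon_Q\le2^\nu\Psi_T.$$

Proposition 1 now gives $V_T^{\rm cum}(q)\le C\Psi_T$.

Finally,

$$\Psi_{T,j}\le\min\{T2^{-j\nu},2^{j(\nu+d)}\}.\tag{7}$$

The levels with $2^{-j\nu}<1/T$ contribute $O(1)$ in total. There are $O(\log T)$ other levels, and $\Psi_{T,0}=1$. This proves the last inequality. ∎

### B.6 Proof of Proposition 2

(a) Choose a dyadic side $h$ such that $\epsilon=h^\nu$ satisfies $2W/(aT)<\epsilon\le2^{\nu+1}W/(aT)$. The assumption $W\le cT$ makes this possible with $h^{-d}\ge2\cdot5^d$. The assumption $W\ge T^\alpha$ gives $\epsilon^{-2}\le T$.

Use the pair $(f_y,\mathcal G_y)$ of Section B.5. Since $a\epsilon T/2>W$, Lemma B.4(b) forces $n_Q>\epsilon^{-2}/16$ for every $Q\in\mathcal G_y$. Lemma B.4(a) then gives $R_T(f_y)\ge ch^{-d}/\epsilon\ge c'(T/W)^{1+d/\nu}$.

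For the converse, run rule (2) on the heavy cubes together with all cubes of side $h$. The added cubes contribute at most $C(T/W)^{1+d/\nu}\le CT^\alpha$ to the sum in Proposition 1. Summing (7) gives $\Psi_T\le CT^\alpha$. Apply Proposition 1 once with the cube of side $h$ containing $x^*$, and once with $Q(x^*)$.

(b) Spend one third of the budget on the policy of Theorem 1. Spend another third on rule (2) with a uniform grid of side $\asymp T^{-1/(2\nu+d)}$, and keep a uniformly random query. By Proposition 1, its expected gap is at most $CT^{\alpha-1}$ on all of $\mathcal F$. Compare the two candidates with the last third. This loses $O(T^{-1/2})=o(T^{\alpha-1})$ in expectation relative to the better one. ∎

### B.7 Proof of Theorem 3

For a finite design $X$, with repetitions allowed, let $\sigma_X$ be the posterior standard deviation. Let $n_X(x,g)$ count the design points at distance less than $g$ from $x$.

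**Lemma B.6 (Variance and query counts).**

*(a) There is $c_1>0$ such that $0<g\le1$ and $n_X(x,g)\le g^{-2\nu}$ imply $\sigma_X(x)\ge c_1g^\nu$.*

*(b) Let $b>0$, and let $Q$ be a dyadic cube of side $g$. In any sequence of $T\ge2$ queries, at most $C_b\,g^{-2\nu}\log T$ rounds have $x_t\in Q$ and $\sigma_{t-1}(x_t)\ge bg^\nu$.*

*Proof.* (a) The variational formula for the posterior variance (Wang and Zhang, 2026, Section 4.2) states that every $v\in\mathcal H$ satisfies

$$v(x)^2\le\sigma_X(x)^2\Big(\|v\|_{\mathcal H}^2+\sigma_{\rm gp}^{-2}\sum_{z\in X}v(z)^2\Big).$$

Take $v=g^\nu\phi_{x,g}$ and $c_1=(C_\phi^2+\sigma_{\rm gp}^{-2})^{-1/2}$.

(b) Cut $Q$ into subcubes of side $g'$. Consider the $n$ qualifying queries in one subcube, and let $\mathbf K$ be their Gram matrix. Dropping the other observations only increases variances. The determinant chain rule and concavity of the logarithm give

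$$\log\det(I+\sigma_{\rm gp}^{-2}\mathbf K)\ge n\log(1+\sigma_{\rm gp}^{-2}b^2g^{2\nu})\ge ng^{2\nu}\log(1+\sigma_{\rm gp}^{-2}b^2).$$

By Lemma B.1(b) and Riesz representation, the features $k(x,\cdot)$ of the subcube lie within $C_P(g')^\nu$ of a subspace of dimension at most $D$. Orthogonal projection splits $\mathbf K$ into two positive semidefinite matrices. The first has rank at most $D$ and trace at most $n$. The second has trace at most $nC_P^2(g')^{2\nu}$. By concavity of $\log\det$,

$$\log\det(I+\sigma_{\rm gp}^{-2}\mathbf K)\le D\log(1+\sigma_{\rm gp}^{-2}T)+\sigma_{\rm gp}^{-2}nC_P^2(g')^{2\nu}.$$

Choose the ratio $g'/g$ to be a dyadic constant so small that the last term is at most half of the lower bound. Then $n\le C_bg^{-2\nu}\log T$. Sum over the boundedly many subcubes. ∎

*Proof of Theorem 3.* Let $h$ be the largest dyadic side with $T(2h)^dh^{2\nu}\le1$, so that $h^\nu\asymp T^{\alpha-1}$. Put $\Delta=\min(a,c_1/4)h^\nu$ and $f_y=\Delta\phi_{y,h}$. Define

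$$\zeta=\inf_{|X|\le T}\ \sup_{x\in\mathcal X}S(x)\sigma_X(x),\qquad\theta(x)=\zeta/S(x).$$

For any such design, the average of $n_X(x,h)$ over $x\in\mathcal X$ is at most $T(2h)^d\le h^{-2\nu}$. Lemma B.6(a) and $S\ge1$ therefore give $\zeta\ge c_1h^\nu\ge4\Delta$. Fix a reference design $X_*$ of at most $T$ points with $\sigma_{X_*}\le2\theta$ everywhere. It does not depend on $y$.

*Step 1: every late query is uncertain.* Let $t>T/2$. By (4) and $f_y\ge0$, the acquisition value at any $x$ is at least $\frac12\sqrt{\beta_t}S(x)\sigma_{t-1}(x)$. Its maximum is thus at least $\frac12\sqrt{\beta_t}\zeta$. At $x_t$, the value is at most $\Delta+\frac32\Lambda\sqrt{\beta_t}S(x_t)\sigma_{t-1}(x_t)$. Since $\beta_t\ge1$ and $\Delta\le\zeta/4$,

$$\sigma_{t-1}(x_t)\ge\theta(x_t)/(6\Lambda).\tag{8}$$

*Step 2: counting late queries near $y$.* Consider the late queries at distance less than $h$ from $y$. They lie in at most $3^d$ dyadic cubes of side $h$. By (8) and Lemma B.6(b), the number of them with $2\theta(x_t)\ge c_1h^\nu$ is at most $Ch^{-2\nu}\log T$. This is at most $T/8$ for $T\ge C$. If $S\equiv1$, every query is of this kind.

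Assign each remaining query the dyadic side $g\le h$ for which

$$c_1(g/2)^\nu\le2\theta(x_t)<c_1g^\nu.$$

Then $\sigma_{X_*}(x_t)<c_1g^\nu$, so Lemma B.6(a) gives $n_{X_*}(x_t,g)>g^{-2\nu}$. In particular $g^{-2\nu}<T$, and only $O(\log T)$ sides occur.

Let $Q$ be a dyadic cube of side $g$ that contains a query assigned to $g$. Then $Q^+$ contains more than $g^{-2\nu}$ points of $X_*$. By (8) and Lemma B.6(b), $Q$ contains at most

$$Cg^{-2\nu}\log T\le C\,|X_*\cap Q^+|\log T$$

queries assigned to $g$. All points of $Q^+$ are at distance less than $3h$ from $y$, and these sets have overlap at most $3^d$ at each side. Summing over cubes and sides, the remaining queries number at most $C_2\,n_{X_*}(y,3h)\log^2T$.

*Step 3: the exceptional set.* If $S\equiv1$, take $E_T=\emptyset$. Otherwise put

$$E_T=\{y:C_2\,n_{X_*}(y,3h)\log^2T>T/8\}.$$

The open balls of radius $3h$ around a $6h$-separated subset of $E_T$ are disjoint. Since $|X_*|\le T$, such a subset has at most $8C_2\log^2T$ points. Taking a maximal one, we cover $E_T$ by that many cubes of side $12h$.

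If $y\notin E_T$, at most $T/4$ late queries are at distance less than $h$ from $y$. There are at least $T/2$ late queries, and each of the others costs $\Delta$. The regret is at least $T\Delta/4\ge cT^\alpha$. ∎
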